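# Shortest Confidence Intervals with Mean Coverage for the Small Coefficients in High-dimensional Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the small coefficients of a high-dimensional linear model are often judged by their mean coverage probability and mean length. By this standard, bootstrap lasso+partial ridge intervals appear valid, although they are much shorter than de-sparsified lasso intervals. We ask how short such intervals can be. The design is isotropic Gaussian and the noise level $\sigma$ is unknown. We require mean coverage $1-\alpha$ over every group of at least $k$ coefficients, for every coefficient vector. For $k\gg s+\min(\sqrt p,n)$, the optimal mean length over $s$-sparse vectors has order $\sigma\{m/(nk)\}^{1/2}$, where $m=\min(\sqrt p,n)+s/\log(e+s^2/p)$. A single method, valid in finite samples, attains this order without knowing $s$. When $s\log p=o(\sqrt p)$, we also determine the constant: exactly if $p\gg n^2$, and within a factor $1-8\alpha^{3/2}$ otherwise. The matching lower bound holds at every parameter value. Finally, the mean coverage of bootstrap lasso+partial ridge can tend to zero under cliff-weak-sparsity whenever $p/n\to\infty$.

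*Key words and phrases:* Average coverage, confidence interval, expected length, high-dimensional inference, lasso+partial ridge.

## 1. Introduction

In a linear regression with many more predictors than observations, a selection method such as the lasso sets most coefficients to zero. These coefficients are seldom believed to be exactly zero, and one would like to report how large they may be. The de-sparsified lasso (Zhang and Zhang 2014; van de Geer et al. 2014; Javanmard and Montanari 2014) gives each of them an interval of length at least of order $n^{-1/2}$. This cannot be improved if every interval must have the nominal coverage (Cai and Guo 2017). At the other extreme, bootstrap lasso+ols (Liu and Yu 2013) often reports $[0,0]$, which misses every small nonzero coefficient.

Liu, Xu and Li (2020) proposed a compromise, the bootstrap lasso+partial ridge (LPR). It is designed for *cliff-weak-sparsity*, under which a few coefficients are much larger than $n^{-1/2}$ and all others are much smaller. They summarize its performance by the mean coverage and mean length within each of the two groups. In one weakly sparse simulation with $n=200$ and $p=500$, its intervals for the small coefficients have mean coverage $0.98$ and mean length $0.10$. Two de-sparsified methods have mean lengths $0.40$ and $0.66$. This raises a question that does not seem to have been studied: if only mean coverage is required, how short can the intervals be?

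Mean coverage has a long history in smoothing (Wahba 1983; Nychka 1988; Cai, Low and Ma 2014). Armstrong, Kolesár and Plagborg-Møller (2022) obtain it for normal means from estimated moments, and Harris and Breheny (2025) advocate it for the lasso. These papers do not give optimal lengths for sparse regression.

The closest results concern confidence balls and tests. By Markov's inequality, a confidence ball gives intervals with mean coverage. Nickl and van de Geer (2013) construct balls of squared radius of order $s\log p/n+n^{-1/2}$ when the noise level is known. When it is unknown, the second term is governed by the detection limit $\sqrt p/n$ for dense signals (Ingster, Tsybakov and Verzelen 2010; see also Dicker 2014). We find that this route gives the right order for small $s$. However, it loses a factor that is unbounded as $\alpha\to0$, and for large $s$ it loses a further factor of up to $\log p$ in length. Carpentier and Verzelen (2019, 2021) test the hypothesis of $s$-sparsity, and a term of order $s/\log p$ already appears in their separation distances. Our treatment of large $s$ adapts their Fourier and moment-matching arguments, which go back to Jin (2008) and to Lepski, Nemirovski and Spokoiny (1999).

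**Our contributions** are the following.

First, we construct intervals that have mean coverage in finite samples, with no sparsity assumption. The main idea is to give each coefficient an error probability proportional to its unknown share of the remaining signal. This can be done without estimating the shares.

Second, we find the optimal order of the mean length. When coverage is averaged over all coefficients, and $s\le\sqrt p\le n$, the order is $\sigma n^{-1/2}p^{-1/4}$. The absence of a beta-min condition affects the order only when $s\gg\sqrt p$.

Third, when $s\log p=o(\sqrt p)$, we give an explicit constant. No valid method can improve on it asymptotically by more than a factor $1-8\alpha^{3/2}$, even at a single parameter value. If $p\gg n^2$, no improvement is possible.

Fourth, we show that neither bootstrap LPR method has mean coverage over cliff-weak-sparse vectors when $p/n\to\infty$, however it is tuned.

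Section 2 defines the criterion and the method, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Framework and definitions

### 2.1. Overview and background

Consider the model $Y=X\beta^0+\epsilon$, where $X\in\mathbb R^{n\times p}$ has columns $X_1,\dots,X_p$.

**Condition 1.** The entries of $X$ are independent $N(0,1)$ variables, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Both $\beta^0$ and $\sigma>0$ are unknown.

Fix $\alpha\in(0,0.1]$. A method returns intervals $I_1,\dots,I_p$, and may be randomized.

**Definition 1 (Mean coverage).** A method has *$k$-mean coverage* if, for every $\beta^0\in\mathbb R^p$, every $\sigma>0$, and every $G\subset\{1,\dots,p\}$ with $|G|\ge k$,
$$\frac1{|G|}\sum_{j\in G}\mathrm{pr}(\beta^0_j\in I_j)\ge1-\alpha .$$

The case $k=1$ is the usual requirement, and $k=p$ is coverage on average over all coefficients. If there are $s$ large coefficients, any $k\le p-s$ guarantees mean coverage over the small ones. We measure length by
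$$L(\beta^0,\sigma)=\frac1{p\sigma}\sum_{j=1}^pE|I_j| ,$$
and we want it to be small on
$$\Theta(s)=\{(\beta^0,\sigma):\|\beta^0\|_0\le s,\ \|\beta^0\|\le p\sigma\}.$$
The bound on $\|\beta^0\|$ only controls expectations on rare events.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $Z$ is a standard normal variable with distribution function $\Phi$ and density $\phi$. Limits are taken as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### 2.2. Dividing the error probability by shares

Let $\tilde\beta$ be computed from a first part $(X^{(1)},Y^{(1)})$ of the sample, and condition on that part. Let $(X^{(2)},Y^{(2)})$ be the other $n_2$ observations. Put
$$\Delta=\beta^0-\tilde\beta,\qquad \tau^2=\sigma^2+\|\Delta\|^2,\qquad b=\Delta/\tau,\qquad r_0=\|b\|^2,$$
$$R=Y^{(2)}-X^{(2)}\tilde\beta,\qquad z=X^{(2)\mathrm T}R/\|R\| .$$
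Then $R\sim N(0,\tau^2I)$. Given $R$, the rows of $X^{(2)}$ are independent with laws $N(R_ib/\tau,\,I-bb^{\mathrm T})$. Hence
$$z\mid R\ \sim\ N(\theta,\,I-bb^{\mathrm T}),\qquad \theta=\|R\|\Delta/\tau^2 .\tag{2.1}$$
It follows that $\|z\|^2$ has distribution function $F_{r_0}$, where $F_r$ is the distribution function of
$$\chi^2_{p-1}+\Big(\sqrt{r\chi^2_{n_2}}+\sqrt{1-r}\,Z\Big)^2,\tag{2.2}$$
and the three variables in (2.2) are independent.

Suppose for a moment that $\tau$ is known. Give every $\Delta_j$ the interval $[-h,h]$, where
$$h^2=\frac{\tau^2}{\alpha k}\max_{0\le r\le1}rF_r(\|z\|^2).\tag{2.3}$$
If this interval misses $\Delta_j$, then taking $r=r_0$ shows that $F_{r_0}(\|z\|^2)<\alpha kb_j^2/r_0$. The left side is uniform on $(0,1)$, so
$$\mathrm{pr}(|\Delta_j|>h)\le\alpha k\,\Delta_j^2/\|\Delta\|^2 .\tag{2.4}$$
The expected total number of misses is therefore at most $\alpha k$. If $\Delta=0$, there are no misses.

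### 2.3. The lasso+share method

The complete method uses the square-root lasso (Belloni, Chernozhukov and Wang 2011) for $\tilde\beta$, and gives the selected coefficients ordinary $t$ intervals. The rule (2.3) is too cautious when $\|\Delta\|$ comes mainly from a few moderate coefficients that the lasso missed. Step 4 corrects this.

**Algorithm 1 (Lasso+share).**

*Input:* data $(X,Y)$, level $\alpha$, group size $k$, and a constant $\eta\in(0,1/5)$. Put $\alpha_0=\eta\alpha$ and $\alpha_1=(1-5\eta)\alpha$.

1. Use the first $n_1=\lceil\eta n\rceil$ observations to compute a minimizer $\tilde\beta$ of $\|Y^{(1)}-X^{(1)}\beta\|+10\sqrt{\log p}\,\|\beta\|_1$. If it has more than $\eta k$ nonzero entries, replace it by zero. Let $\tilde S$ be its support.
2. Compute $R$ and $z$ from the other $n_2=n-n_1$ observations. Put $\hat\tau^2=\|R\|^2/q$, where $q$ is the $\alpha_0$ quantile of $\chi^2_{n_2}$.
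3. Put $h=\hat\tau\{\max_{0\le r\le1}rF_r(\|z\|^2)/(\alpha_1k)\}^{1/2}$.
4. For $\omega=1,\dots,\lceil\log p\rceil$, compute
$$T_\omega=\sum_{j\notin\tilde S}\int_0^1\{1-e^{u^2\omega^2/2}\cos(u\omega z_j)\}\,du,\qquad D_\omega=\omega^2e^{\omega^2/2}\sqrt{2p/\alpha_0},$$
$$U_\omega=(T_\omega+2D_\omega)_+,\qquad t_\omega=\omega^{-1}\{7U_\omega/(\alpha_0k)\}^{1/2}.$$
Put $\hat t=\min\{t_\omega:\omega t_\omega\le1\}$, with $\min\emptyset=\infty$.
5. For $j\in\tilde S$, let $I_j$ be $\tilde\beta_j$ plus the level $1-\alpha$ $t$ interval for the slope in the regression of $R$ on $X^{(2)}_j$ alone, without intercept. For $j\notin\tilde S$, let $I_j=[-h_j,h_j]$, where
$$h_j=\min\Big\{h,\ \frac{\hat\tau^2}{\|R\|}\,\hat t,\ \frac{\hat\tau^2}{\|R\|}\big(|z_j|+\Phi^{-1}(1-\alpha_0/2)\big)\Big\}.$$

*Output:* $I_1,\dots,I_p$.

## 3. Theoretical results

### 3.1. Overview

Theorem 1 shows that bootstrap LPR does not have mean coverage when $p\gg n$. Theorems 2 and 3 give the coverage and length of lasso+share. Theorems 4 and 5 give lower bounds for all methods.

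### 3.2. Mean coverage of the bootstrap LPR methods

The LPR estimator minimizes $\|Y-X\beta\|^2/(2n)+(\lambda_2/2)\sum_{j\notin\hat S}\beta_j^2$, where $\hat S$ is selected by the lasso with penalty $\lambda_1$. Let $q_j^-$ and $q_j^+$ be the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of the bootstrap replicates of its $j$th entry.

The paired bootstrap interval of Liu, Xu and Li (2020) is $[q_j^-,q_j^+]$. Their residual bootstrap resamples the centered lasso+ols residuals and reports $(\hat\beta_{\rm LPR}+\hat\beta_{\rm lasso+ols})_j-[q_j^-,q_j^+]$.

**Theorem 1.** Suppose that Condition 1 holds, that $p/n\to\infty$, that $\sigma$ and $\|\beta^0\|$ are bounded, and that $\min_j|\beta^0_j|\gg\sqrt n/p$. Then both bootstrap LPR methods satisfy
$$\frac1p\sum_{j=1}^p\mathrm{pr}(\beta_j^0\in I_j)\to0 .$$
This holds for any number of replicates and any positive, possibly data-dependent, $\lambda_1$ and $\lambda_2$.

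**Remark 1.** For a cliff-weak-sparse example, take ten entries equal to one and all others equal to $(n/p)^{1/4}p^{-1/2}$. The small entries then explain a vanishing fraction of the variance. There is no conflict with Theorem 3 of Liu, Xu and Li (2020). Most LPR estimates are $o_p(n^{-1/2})$ here, so a limit theorem on the $\sqrt n$ scale is degenerate and does not imply coverage.

### 3.3. Coverage and length of the lasso+share method

**Theorem 2.** Under Condition 1, lasso+share has $k$-mean coverage whenever $n_2\ge2$, $p\ge2$, and $1\le k\le p$. In addition, given the first part of the sample, each interval with $j\in\tilde S$ has coverage exactly $1-\alpha$.

The results on length need two more conditions.

**Condition 2.** $n\le p$, $s\ge1$, and $s\log p=o(n)$.

**Condition 3.** $k\le p$ and $s+\min(\sqrt p,n)=o(k)$.

Condition 2 is the usual requirement for consistency of the lasso. It implies Condition 3 when $k$ is a fixed fraction of $p$. Define
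$$m=\min(\sqrt p,n)+\frac{s}{\log(e+s^2/p)},\qquad \gamma=\frac n{\sqrt{2p}} .$$
For $a\in\{0,\alpha\}$, with $\sup\emptyset=0$, define
$$\Psi_a(x)=\sup\{ru:\ 0\le r\le1,\ a\le u\le\Phi(x-r\gamma)\},\qquad K_a(\gamma)=E\sqrt{\Psi_a(Z)} .$$
In particular, $\Psi_0(x)=\max_{0\le r\le1}r\Phi(x-r\gamma)$.

**Theorem 3.** Under Conditions 1–3, lasso+share satisfies the following, uniformly over $\Theta(s)$.

(a) $L(\beta^0,\sigma)\le C\{m/(nk)\}^{1/2}$.

(b) If also $s\log p=o(\sqrt p)$, then
$$L(\beta^0,\sigma)\le\frac{1+o(1)}{\sqrt{(1-\eta)(1-5\eta)}}\cdot\frac{2K_0(\gamma)}{\sqrt{\alpha k}} .$$

**Remark 2.** Suppose that all nonzero coefficients exceed $C\sigma(s\log p/n)^{1/2}$ in absolute value, for a large enough $C$. By Lemma 1 in the Appendix, they are all selected with high probability, and so receive individually valid intervals. The proof of (a) then shows that the other intervals have the same order of length as for $s=1$. The second term of $m$ is thus the cost of having no cliff.

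### 3.4. Lower bounds

**Theorem 4.** Under Conditions 1–3, every method with $k$-mean coverage satisfies
$$L(\beta^0,\sigma)\ge\{1-o(1)\}\,\frac{2K_\alpha(\gamma)}{\sqrt{\alpha k}}$$
along every sequence of parameter values $(\beta^0,\sigma)$. If $p/n^2\to\infty$, then $K_\alpha$ can be replaced by $K_0$. For every $\gamma>0$,
$$K_\alpha(\gamma)\ge(1-8\alpha^{3/2})K_0(\gamma).\tag{3.1}$$

**Remark 3.** Because $\eta$ can be arbitrarily small, Theorems 3(b) and 4 identify $2K_0(\gamma)/\sqrt{\alpha k}$ as the optimal mean length, up to the factor in (3.1). Its two limiting forms are
$$\frac{4}{3\sqrt{\alpha k}}\quad(p\gg n^2),\qquad\qquad 2^{5/4}E\Big\{\max_{\mu\ge0}\mu\Phi(Z-\mu)\Big\}^{1/2}\frac{p^{1/4}}{\sqrt{\alpha kn}}\quad(p\ll n^2).$$
Numerically, the expectation is about $0.45$, so the second constant is about $1.06$. Combining an upper confidence bound for $r_0$ with Markov's inequality would replace this expectation by at least $E\{Z+\Phi^{-1}(1-\alpha)\}_+^{1/2}$. That is about $1.2$ at $\alpha=0.05$, and it is unbounded as $\alpha\to0$.

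**Remark 4.** The proof of Theorem 4 uses coverage only at vectors within $o(\sigma n^{-1/2})$ of $\beta^0$ in every coordinate. For fixed $\sigma$, these are cliff-weak-sparse whenever $\beta^0$ is. Requiring coverage only under cliff-weak-sparsity would therefore not allow shorter intervals.

**Theorem 5.** Under Conditions 1–3, every method with $k$-mean coverage satisfies, for large $n$,
$$\sup_{\Theta(s)}L(\beta^0,\sigma)\ge c\{m/(nk)\}^{1/2}.$$

**Remark 5.** Theorems 3(a) and 5 give the optimal order. Averaging over small groups does not help. Indeed, $k$-mean coverage implies $k'$-mean coverage for $k'\ge k$, and in Theorem 4 the ratio $k'/\min(\sqrt p,n)$ may diverge arbitrarily slowly. Hence $L$ is at least of order $n^{-1/2}$ when $k=O\{\min(\sqrt p,n)\}$.

## 4. Conclusion and future work

Mean coverage permits intervals for small coefficients that are shorter than de-sparsified lasso intervals by a polynomial factor. No sparsity is needed for their validity. Their length is set by the amount of signal that could be spread over many predictors without being detected. Most partial ridge estimates lie on the scale $\sqrt n/p$, whereas small coefficients can be as large as $p^{-1/2}$, and this explains Theorem 1. Our short intervals contain zero, so they bound small effects and do not declare them significant.

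Three questions remain. We have not closed the gap in (3.1) for fixed $\alpha$. We have not found the constant when $s$ is of order $\sqrt p/\log p$ or larger. Finally, our results assume a known isotropic design, and correlated designs with unknown covariance are the most useful next case. Some randomness in the design is essential: for a fixed $X$ with $p>n$, a dense vector in its null space can be added to $\beta^0$ without changing the law of the data.

## Appendix

Section A1 proves the theorems. Section A2 proves a standard lemma on the square-root lasso.

## A1. Proof of Theorems

### A1.1. Proof of Theorem 1

The smallest singular value of an $n\times p'$ standard Gaussian matrix, $p'\ge n$, is at least $\sqrt{p'}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). There are $e^{o(p)}$ sets $A$ with $|A|\le n$. Hence, on an event $\mathcal E$ with probability tending to one, $X_{A^c}$ has smallest singular value at least $\sqrt p/2$ for all such $A$.

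Consider any of the LPR fits, with selected set $A$ and solution $\hat\beta$. Almost surely $|A|\le n$ (Tibshirani 2013). Let $y$ be the resampled response for the residual bootstrap, and let $y=Y$ otherwise. On $\mathcal E$, there is a vector $\beta'$ supported on $A^c$ with $X\beta'=y$ and $\|\beta'\|^2\le4\|y\|^2/p$. This vector has zero squared loss, also on a paired resample. Comparing objective values gives $\|\hat\beta_{A^c}\|^2\le4\|y\|^2/p$.

Put $a_n=\min_j|\beta_j^0|$. Then
$$\#\{j:|\hat\beta_j|\ge a_n/2\}\le n+16\|y\|^2/(pa_n^2).$$
For the residual bootstrap, $E(\|y\|^2\mid X,Y)\le\|Y\|^2$, because least squares residuals are orthogonal to the fit. Since $E\|Y\|^2=O(n)$, the bound has expectation $o(p)$ in every case.

If $\max(|q_j^-|,|q_j^+|)\ge a_n/2$, then at least a fraction $\alpha/2$ of the replicates have $|\hat\beta_j|\ge a_n/2$. On $\mathcal E$, the expected number of such $j$ is therefore $o(p)$. The same is true of the number of $j$ with $|(\hat\beta_{\rm LPR})_j|\ge a_n/2$ or $(\hat\beta_{\rm lasso+ols})_j\ne0$. For every other $j$, the interval lies in $(-a_n,a_n)$ and misses $\beta^0_j$. ∎

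### A1.2. Proof of Theorem 2

Condition on the first part of the sample. The vector $R-\Delta_jX_j^{(2)}$ has independent, identically distributed centered normal entries and is independent of $X_j^{(2)}$. The $t$ intervals are therefore exact.

Next consider Step 4, conditionally on $R$. Let $g(x)=1-\sin(x)/x$, so that
$$\min(x^2,1)/7\le g(x)\le2 .$$
By (2.1), $E\{e^{v^2/2}\cos(vz_j)\}=e^{v^2b_j^2/2}\cos(v\theta_j)$. Since $\|b\|\le1$, convexity gives
$$\Big|ET_\omega-\sum_{j\notin\tilde S}g(\omega\theta_j)\Big|\le\sum_j\big(e^{\omega^2b_j^2/2}-1\big)\le e^{\omega^2/2}\le D_\omega .\tag{A1}$$
The covariance matrix of $z$ is at most $I$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{var}(T_\omega)\le p\,\omega^2e^{\omega^2}=\alpha_0D_\omega^2/(2\omega^2).\tag{A2}$$
By Chebyshev's inequality, the event $\mathcal F$ that $|T_\omega-ET_\omega|\le D_\omega$ for all $\omega$ has probability at least $1-\alpha_0$. On $\mathcal F$,
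$$\sum_{j\notin\tilde S}\min(\omega^2\theta_j^2,1)\le7U_\omega=\alpha_0k\,\omega^2t_\omega^2 .$$
If $\omega t_\omega\le1$, it follows that at most $\alpha_0k$ indices $j\notin\tilde S$ have $|\theta_j|>t_\omega$. Hence the same holds for $\hat t$.

Fix $G$ with $|G|\ge k$. For $j\notin\tilde S$, we have $\beta_j^0=\Delta_j=\theta_j\tau^2/\|R\|$. Every miss in $G$ thus has one of the following causes.

| Cause | Bound on the expected number of misses in $G$ |
|---|---|
| $j\in\tilde S$ and the $t$ interval fails | $\alpha\eta k=\alpha_0k$ |
| $\hat\tau<\tau$ | $\alpha_0\lvert G\rvert$ |
| $\mathcal F$ fails | $\alpha_0\lvert G\rvert$ |
| $\mathcal F$ holds, $j\notin\tilde S$, and $\lvert\theta_j\rvert>\hat t$ | $\alpha_0k$ |
| $\lvert\theta_j\rvert>\lvert z_j\rvert+\Phi^{-1}(1-\alpha_0/2)$ | $\alpha_0\lvert G\rvert$ |
| $\hat\tau\ge\tau$ and $\lvert\Delta_j\rvert>h$ | $\alpha_1k$, by (2.4) |

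The total is at most $(5\alpha_0+\alpha_1)|G|=\alpha|G|$. ∎

### A1.3. Proof of Theorem 3

Put $\rho=1/(1+\gamma)$, so that $n\rho\asymp\min(\sqrt p,n)$. Markov's inequality gives $\mu\Phi(x-\mu)\le E(x+Z)_+\le1+|x|$ for $\mu\ge0$. Taking $r=\rho$ and $u=1/2$ gives $\Psi_\alpha(x)\ge\rho/2$ for $x\ge1$. Thus
$$\Psi_\alpha(x)\le\Psi_0(x)\le2\rho(1+|x|),\qquad K_\alpha(\gamma)\asymp K_0(\gamma)\asymp\sqrt\rho .\tag{A3}$$

**Lemma 1.** Under Conditions 1–3, for large $n$ and uniformly over $\Theta(s)$, with probability at least $1-p^{-10}$,
$$\|\Delta\|^2\le C\sigma^2s\log p/n\qquad\text{and}\qquad|\tilde S|\le Cs .$$

The proof is in Section A2.

*Negligible terms.* Given the first part of the sample, every interval has expected length at most $C\tau$. Also, $\|\tilde\beta\|_1\le\|Y^{(1)}\|$, so $E\tau^2\le Cp^3\sigma^2$. By the Cauchy–Schwarz inequality, the exceptional event in Lemma 1 contributes $O(p^{-3})$ to $L$.

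From now on, condition on a first part outside that event. Then $\tau/\sigma\to1$. The $t$ intervals contribute at most $Cs/(p\sqrt n)$ to $L$. Both contributions are $o[\{m/(nk)\}^{1/2}]$, because
$$s^2k/(p^2m)\le s\log(e+s^2/p)/p\to0 .$$
In part (b), $m\asymp n\rho$, so by (A3) they are negligible there too.

*Part (a).* If $\sqrt p\ge n$, then $m\ge n$, and the bound $h\le\hat\tau/\sqrt{\alpha_1k}$ suffices.

Otherwise, put $d_s=\log(e+s^2/p)$ and $\omega=\max(1,\lfloor\sqrt{d_s}/2\rfloor)$. Then $\omega^2\asymp d_s$ and
$$D_\omega\le C\sqrt p\,d_s\,(e+s^2/p)^{1/8}\le Cm .$$
Condition also on $R$. At most $s$ of the $\theta_j$ with $j\notin\tilde S$ are nonzero. By (A1),
$$U_\omega\le2s+3D_\omega+|T_\omega-ET_\omega| .$$
Using (A2) and $s+m=o(k)$, we obtain
$$Et_\omega\le C\sqrt{m/k},\qquad \mathrm{pr}(\omega t_\omega>1)\le Cm^2/k^2 .$$
Since $\hat\tau^2/\|R\|\le C\|R\|/n$,
$$h_j\le\frac{C\|R\|}{n}\big[t_\omega+(1+|z_j|)\,1\{\omega t_\omega>1\}\big].$$
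Moreover, $E\|z\|^2\le p+\|R\|^2/\tau^2$. Average over $j$, apply the Cauchy–Schwarz inequality, and then take the expectation over $R$. The resulting bound is $C\tau n^{-1/2}(\sqrt{m/k}+m/k)$, which proves (a).

*Part (b).* Let $V_r$ be the variable (2.2), minus $p$, divided by $\sqrt{2p}$. Put $\gamma_2=n_2/\sqrt{2p}$. The squared term in (2.2) has mean $rn_2+1-r$ and variance at most $C(1+rn)$. Since $n\le p$, we have two facts:

- $E(V_r-r\gamma_2)^2\le C$ for all $r\in[0,1]$.
- For fixed $J$, $V_r-r\gamma_2$ converges in law to $Z$, uniformly over $r\gamma_2\le J$.

Put $\hat\Psi(x)=\max_rr\,\mathrm{pr}(V_r\le x)$. If $r\gamma_2\ge J\ge\max(1,2|x|)$, Chebyshev's inequality gives
$$r\,\mathrm{pr}(V_r\le x)\le C/(\gamma_2J)\le C\rho/J .$$
If $r\gamma_2\le J$, then $r\le CJ\rho$. Hence $\hat\Psi(x)\le C\rho(1+|x|)$. Letting $J$ be large also shows that, uniformly on bounded sets of $x$,
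$$\hat\Psi(x)\le\max_{0\le r\le1}r\Phi(x-r\gamma_2)+o(\rho)\le(n/n_2)\Psi_0(x)+o(\rho).$$

By Lemma 1, $r_0\gamma_2\le Cs\log p/\sqrt p\to0$. Thus $V=(\|z\|^2-p)/\sqrt{2p}$ converges to $Z$ in Kolmogorov distance and has bounded second moment. Monotonicity of $\Psi_0$ and uniform integrability now give
$$E\hat\Psi(V)^{1/2}\le(n/n_2)^{1/2}K_0(\gamma)+o(\sqrt\rho).$$
Finally, $h=\hat\tau\{\hat\Psi(V)/(\alpha_1k)\}^{1/2}$, where $\hat\tau/\sigma\to1$ in $L^2$ and $E\hat\Psi(V)\le C\rho$. Since $|I_j|\le2h$ for $j\notin\tilde S$, part (b) follows from (A3). ∎

### A1.4. Proof of Theorem 4

Given a method $I$, the method $\{I(X,X\beta^0+\sigma Y)-\beta^0\}/\sigma$ also has $k$-mean coverage. We may therefore assume that $(\beta^0,\sigma)=(0,1)$.

Fix $\xi\in(0,1/2]$ and $\iota\in\{0,1\}$. Call $v\in\mathbb R^p$ *regular* if $\iota\|v\|^2\le(1-\xi)n$. For regular $v$, let $Q_v$ be the law of the data with coefficient vector $v/\sqrt n$ and noise variance $1-\iota\|v\|^2/n$. For other $v$, put $Q_v=Q_0$.

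For a probability measure $\pi$ on $\mathbb R$, let $Q_\pi$ be the mixture of the $Q_v$ over $v\sim\pi^{\otimes p}$, and let $E_\pi$ be its expectation. For a probability measure $H$, define the statistic
$$M_H=\frac1p\sum_{j=1}^p\int1\{t/\sqrt n\notin I_j\}\,H(dt).$$

**Lemma 2.** Let $H$ be supported on $[-\ell,\ell]$, where $\ell\to0$. Suppose that $\pi\ge\kappa H$ with $\alpha k\le\kappa p\le k$, and that $\pi([-\ell,\ell])\to1$. Suppose also that $\iota\|v\|^2\le(1-\xi)n-1$ with probability tending to one under $\pi^{\otimes p}$. Then $k$-mean coverage implies
$$E_\pi M_H\le\alpha k/(\kappa p)+o(1).$$

*Proof.* Generate $v$ by marking each index independently with probability $\kappa$. Draw the marked entries from $H$, and the others from the normalized remainder $\pi-\kappa H$.

The marked set $B$ is contained in a group of size $\max(k,|B|)$. Given $B$ and a regular $v$, the expected number of misses in $B$ is thus at most $\alpha\max(k,|B|)$. This bound has mean at most $\alpha(k+\sqrt k)$. Let $Q^{j,t}$ be the mixture in which $v_j=t$ and the other entries are drawn from $\pi$. Then
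$$\kappa\sum_j\int Q^{j,t}(t/\sqrt n\notin I_j)\,H(dt)\le\alpha(k+\sqrt k)+o(\kappa p),$$
where the last term accounts for irregular $v$.

Suppose that two regular vectors differ in only one entry, which lies in $[-\ell,\ell]$ for both. The Kullback–Leibler divergence between their laws is at most $C\ell^2$. Because $\pi([-\ell,\ell])\to1$, the total variation distance between $Q^{j,t}$ and $Q_\pi$ tends to zero, uniformly in $j$ and $|t|\le\ell$. Replace $Q^{j,t}$ by $Q_\pi$ and divide by $\kappa p$. ∎

We use a standard Gaussian integral. If $f_0,f_1,f_2$ are centered normal densities with covariance matrices $I$, $I+B_1$, $I+B_2$, and $B_1,B_2$ have operator norm less than one, then
$$\int f_1f_2/f_0=\det(I-B_1B_2)^{-1/2}.\tag{A4}$$

**Lemma 3.** Let $\iota=1$, and let $\pi$ be symmetric and supported on $[-\ell,\ell]$, where $\ell\to0$. Suppose that $p\int t^2d\pi=rn$, where $r\le1-2\xi$ and $r\gamma\to\mu<\infty$. If a statistic $M\in[0,1]$ satisfies $\limsup E_\pi M\le u$, where $u\in(0,1]$, then
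$$\limsup E_0M\le\Phi\{\mu+\Phi^{-1}(u)\}.$$

*Proof.* We identify the likelihood ratio from its second moment, a device used by Janson (1995). We have $\|v\|^2=rn+o_p(\sqrt n)$, so $v$ is regular with probability tending to one. Let
$$V=\big(\|X^{\mathrm T}Y\|^2/\|Y\|^2-p\big)/\sqrt{2p}.$$
By (2.2), applied to the whole sample, $V$ converges in law to $Z$ under $Q_0$ and to $Z+\mu$ under $Q_\pi$.

Let $\Lambda=dQ_\pi/dQ_0$. Under $Q_v$, for regular $v$, each response has variance one and covariance $v/\sqrt n$ with its predictors. Thus (A4) gives
$$E_0\Lambda^2=E(1-W/n)^{-n}.$$
Here $v,v'$ are independent prior draws, and $W=\langle v,v'\rangle$ if both are regular, with $W=0$ otherwise.

The sum $\langle v,v'\rangle$ has independent symmetric terms bounded by $\ell^2$, and its variance is $r^2n^2/p\to2\mu^2$. It therefore converges in law to $N(0,2\mu^2)$, and each of its exponential moments is bounded. Since $(1-W/n)^{-n}\le e^{|W|/\xi}$, we obtain $E_0\Lambda^2\to e^{\mu^2}$.

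Put $f(x)=e^{\mu x-\mu^2/2}$ and $f_J=\min(f,J)$. Then
$$E_0\{\Lambda-f_J(V)\}^2\to e^{\mu^2}-2Ef_J(Z+\mu)+Ef_J(Z)^2=E\{f(Z)-f_J(Z)\}^2 .$$
Call this limit $e_J^2$. It tends to zero as $J\to\infty$.

The case $u=1$ is trivial. Otherwise, put $x=\mu+\Phi^{-1}(u)$ and $M'=1\{V\le x\}$, so that $E_\pi M'\to u$. Since $(M-M')\{f_J(V)-f_J(x)\}\ge0$,
$$f_J(x)E_0(M-M')\le E_\pi(M-M')+e_J+o(1)\le e_J+o(1).$$
Let $n\to\infty$ and then $J\to\infty$. ∎

*The general bound.* As in Pratt (1961), we express expected length through the probabilities of covering false values:
$$L(0,1)=2\int_0^\infty\psi(x)\,dx,\qquad\psi(x)=\frac1{2p}\sum_j\{Q_0(x\in I_j)+Q_0(-x\in I_j)\}.$$
Fix $\xi\in(0,1/2)$ and $y>0$. If $\Psi_\alpha(x)>\rho y^2$, then by decreasing $r$ we find $(r,u)\in(0,1]\times[\alpha,1)$ with $ru=\rho y^2$ and $x\ge r\gamma+\Phi^{-1}(u)$. Hence, whenever the probability below is positive, we can choose such a pair, depending on $n$, with
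$$\mathrm{pr}\{\Psi_\alpha(Z)>\rho y^2\}\le1-\Phi\{r\gamma+\Phi^{-1}(u)\}+1/n .$$

Take $\iota=1$ and
$$\ell^2=\frac{(1-2\xi)n\rho y^2}{\alpha k},\qquad H=\frac{\delta_\ell+\delta_{-\ell}}2,\qquad\kappa=\frac{\alpha k}{up},\qquad\pi=\kappa H+(1-\kappa)\delta_0 .$$
Then $\ell\to0$ by Condition 3, $p\int t^2d\pi=(1-2\xi)rn$, and $r\gamma\le y^2/\alpha$. Lemma 2 gives $E_\pi M_H\le u+o(1)$. Apply Lemma 3 along subsequences on which $r\gamma$ and $u$ converge. This gives
$$\psi(\ell/\sqrt n)=1-E_0M_H\ge\mathrm{pr}\{\Psi_\alpha(Z)>\rho y^2\}-o(1).$$

By (A3), the probability on the right is bounded by an integrable function of $y$ that does not depend on $n$. Integrating over $y$ and using dominated convergence,
$$L(0,1)\ge2\Big\{\frac{(1-2\xi)\rho}{\alpha k}\Big\}^{1/2}\Big\{\frac{K_\alpha(\gamma)}{\sqrt\rho}-o(1)\Big\}.$$
Since $K_\alpha\asymp\sqrt\rho$ and $\xi$ is arbitrary, the first claim follows.

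*The case $p/n^2\to\infty$.* Here $\gamma\to0$ and $K_0(\gamma)\to E\Phi(Z)^{1/2}=2/3$. If $H$ is uniform on $[-\ell,\ell]$, then
$$\frac1p\sum_j|I_j|\ge\frac{2\ell}{\sqrt n}(1-M_H).\tag{A5}$$
Take this $H$, with $\ell^2=(1-2\xi)n/(\alpha k)$, $\kappa=3\alpha k/p$, and $\pi=\kappa H+(1-\kappa)\delta_0$. Lemmas 2 and 3 apply with $r=1-2\xi$ and $\mu=0$. They give $E_0M_H\le1/3+o(1)$. By (A5),
$$L(0,1)\ge\{4/3-o(1)\}\{(1-2\xi)/(\alpha k)\}^{1/2}.$$
Letting $\xi\to0$ proves the second claim.

*Inequality (3.1).* Put $x_\alpha=\Phi^{-1}(\alpha)$, $\mu_\alpha=\alpha/\phi(x_\alpha)$, and $r_*=\min(1,\mu_\alpha/\gamma)$. The ratio $\Phi/\phi$ is increasing, and $\mu_\alpha\le\mu_{0.1}<0.57$.

A maximizer $r$ of $r\Phi(x-r\gamma)$ on $[0,1]$ satisfies $r\gamma\le(\Phi/\phi)(x-r\gamma)$. If $\Psi_\alpha(x)\ne\Psi_0(x)$, then $\Phi(x-r\gamma)<\alpha$. In that case $r\le r_*$, so $\Psi_0(x)\le\alpha r_*$ and $x<x_\alpha+\mu_\alpha$. Concavity of $\log\Phi$ gives $\Phi(x_\alpha+\mu_\alpha)\le e\alpha$. Therefore
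$$K_0-K_\alpha\le e\alpha^{3/2}\sqrt{r_*}.$$
On the other hand,
$$K_0\ge\sqrt{r_*}\,E\Phi(Z-0.57)=\sqrt{r_*}\,\Phi(-0.57/\sqrt2)>0.34\sqrt{r_*}.$$
Since $e/0.34<8$, inequality (3.1) follows. ∎

### A1.5. Proof of Theorem 5

It suffices to argue along subsequences. If $s^2/p$ is bounded, then $m\asymp n\rho$, and the claim follows from Theorem 4 and (A3). Assume therefore that $s^2/p\to\infty$, so that $m\asymp s/\log(s^2/p)$. There are two cases:

- Case I: $s^2/p>n^{1/4}$. Take $d=\lceil16\log(s^2/p)\rceil$ and $\iota=0$.
- Case II: $s^2/p\le n^{1/4}$. Take $d=\lceil2\log(s^2/p)\rceil$ and $\iota=1$.

In both cases, take $\xi=1/2$, $A=\sqrt{d/20}$, and $\kappa=3\alpha k/p\le0.3$.

*Two priors.* Let $H$ be uniform on $[-\ell,\ell]$, where $\ell\le A/4$. Let $P$ be a polynomial of degree at most $d$ with $|P|\le1$ on $[-A,A]$. Two applications of Bernstein's inequality for polynomials give $|P''|\le8d^2/A^2$ on $[-A/4,A/4]$. Hence
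$$\Big|\int P\,dH-P(0)\Big|\le C_1\ell^2d$$
for an absolute constant $C_1\ge1$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-A,A]$, of total variation at most $C_1\ell^2d$, whose moments of orders $0,\dots,d$ equal those of $H-\delta_0$. We may take $\nu$ symmetric. Its positive and negative parts $\nu_\pm$ have a common mass $w$. Choose
$$\ell^2=\frac{s}{2C_1kd}\to0,$$
and define
$$\pi_0=\kappa\nu_++(1-\kappa w)\delta_0,\qquad\pi_1=\kappa H+\kappa\nu_-+(1-\kappa-\kappa w)\delta_0 .$$

We have $\kappa w\le s/(2p)$ and $\kappa\ell^2\le s/p$. Thus, for large $n$, both priors are probability measures with mass at least $1/2$ at zero. Both satisfy
$$p\int t^2d\pi\le Csd=o(n).\tag{A6}$$
Under $\pi_0^{\otimes p}$, the vector $v$ is regular and gives a parameter in $\Theta(s)$, with probability tending to one.

We show below that the total variation distance between $Q_{\pi_0}$ and $Q_{\pi_1}$ tends to zero. Lemma 2, applied to $\pi_1$, then gives $E_{\pi_0}M_H\le1/3+o(1)$. Some parameter in $\Theta(s)$ with $\sigma\le1$ therefore has $EM_H\le1/2$. By (A5), its mean length satisfies
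$$L\ge\ell/\sqrt n\asymp\{m/(nk)\}^{1/2},$$
as required.

*One coordinate.* For $a^2\le2$, let $f_{\pi,a}(x)=\int\phi(x-at)\,\pi(dt)$. The moments of $\pi_0$ and $\pi_1$ agree up to order $d$. Their moments of order $i>d$ differ by at most $2(s/p)A^i$. Using $\int\phi(x-t)\phi(x-t')/\phi(x)\,dx=e^{tt'}$, we obtain
$$\int\frac{(f_{\pi_1,a}-f_{\pi_0,a})^2}{\phi}\le\frac{4s^2}{p^2}\sum_{i>d}\frac{(2A^2)^i}{i!}\le\frac{4s^2}{p^2}e^{-d}.\tag{A7}$$

*Case I.* With probability tending to one, $\|X_j\|^2\le2n$ for all $j$. Condition on such an $X$, and change the prior from $\pi_0$ to $\pi_1$ one coordinate at a time. Given the other coefficients, the data on $v_j$ reduce to one $N(av_j,1)$ observation, with $a=\|X_j\|/\sqrt n$. By (A7), each change costs at most $(s/p)e^{-d/2}$ in total variation. The total is at most $se^{-d/2}\le s/n^2\to0$.

*Case II.* Now $Y\sim N(0,I_n)$ under every $Q_v$. Condition on $Y$ with $a^2=\|Y\|^2/n\le2$, which holds with probability tending to one. Rotate $X$ so that its first row is $z^{\mathrm T}=Y^{\mathrm T}X/\|Y\|$, and call the other $n-1$ rows $\tilde X$.

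Put $b=v/\sqrt n$ for regular $v$, and $b=0$ otherwise. As in (2.1), given $v$, all rows are independent with covariance $I-bb^{\mathrm T}$. The first has mean $a\sqrt n\,b$, and the others have mean zero.

Let $\pi$ be either prior. Replacing the conditional law of $z$ by $N(av,I)$ changes $Q_\pi$ by at most $CE\|v\|^2/n$ in total variation. This tends to zero by (A6).

We next show that $\tilde X$ can then be replaced by an independent standard Gaussian matrix. Let $v,v'$ be independent draws from the posterior given $z$. Put $W=\langle v,v'\rangle$ if both are regular, and $W=0$ otherwise, so that $|W|\le n/2$. By (A4), the chi-squared divergence of the law of $\tilde X$ given $z$ from the standard Gaussian law has expectation
$$E(1-W^2/n^2)^{-(n-1)/2}-1\le Ee^{W^2/n}-1 .\tag{A8}$$

The pairs $(v_j,v_j')$ are independent and identically distributed. Since $f_{\pi,a}\ge\phi/2$, for $i=1,2$ we have
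$$0\le E(v_jv_j')^i=\int\frac{\{\int t^i\phi(x-at)\pi(dt)\}^2}{f_{\pi,a}(x)}dx\le2\iint(tt')^ie^{a^2tt'}\pi(dt)\pi(dt')\le4e^{2A^2}\Big(\int t^2d\pi\Big)^2 .$$
For $i=1$, the last step uses the symmetry of $\pi$ to replace the exponential by a hyperbolic sine.

Now use $e^x\le1+x+x^2e^{|x|}$, the bound $|v_jv_j'|\le A^2$, and (A6). For large $n$,
$$\log Ee^{\pm\langle v,v'\rangle}\le Cd^2e^{3A^2}s^2/p\le Cd^2(s^2/p)^{1.3}\le n^{1/3}.$$
Split the expectation in (A8) at $|W|=4n^{1/3}$, and use $W^2/n\le|W|/2$ above this point. This gives
$$Ee^{W^2/n}\le e^{16n^{-1/3}}+2e^{-n^{1/3}}\to1 .$$

It remains to compare the laws of $z$ under the two priors, which are $f_{\pi_0,a}^{\otimes p}$ and $f_{\pi_1,a}^{\otimes p}$. By (A7) and $f_{\pi_0,a}\ge\phi/2$, their Kullback–Leibler divergence is at most
$$8(s^2/p)e^{-d}\le8p/s^2\to0 .$$
This completes the proof. ∎

## A2. Proof of Lemma 1

The argument is standard (Belloni, Chernozhukov and Wang 2011), and we include it to obtain the stated probability. Drop the superscript $(1)$, and consider $\tilde\beta$ before any replacement by zero. Put $\lambda=10\sqrt{\log p}$ and $\hat\epsilon=Y-X\tilde\beta=\epsilon+X\Delta$. Let $S$ be the support of $\beta^0$.

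With probability at least $1-2p^{-11}-Ce^{-cn}$, all of the following hold:

1. $\|X^{\mathrm T}\epsilon\|_\infty\le\lambda\|\epsilon\|/2$ and $\|\epsilon\|^2\le2n_1\sigma^2$.
2. $\|X_T\|_{\rm op}\le2\sqrt{n_1}$ for all $|T|\le cn/\log p$.
3. $\|Xv\|\ge\sqrt{n_1}\|v\|/4-9\sqrt{\log p}\,\|v\|_1$ for all $v\in\mathbb R^p$.

The first two follow from Gaussian tail bounds and union bounds. The third is Theorem 1 of Raskutti, Wainwright and Yu (2010).

Convexity of the norm and optimality of $\tilde\beta$ give
$$-\lambda\|\Delta\|_1/2\le\|\hat\epsilon\|-\|\epsilon\|\le\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, and item 3 yields $\|X\Delta\|\ge\sqrt{n_1}\|\Delta\|/5$.

The optimality conditions state that $|X_j^{\mathrm T}\hat\epsilon|\le\lambda\|\hat\epsilon\|$, with equality for $j\in\tilde S$. Therefore
$$\|X\Delta\|^2=\Delta^{\mathrm T}X^{\mathrm T}(\hat\epsilon-\epsilon)\le\tfrac32\lambda\|\Delta\|_1\|\epsilon\|+\lambda^2\|\Delta\|_1^2 .$$
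Since $\lambda\|\Delta\|_1\le C(s\log p/n)^{1/2}\|X\Delta\|$, we obtain
$$\|X\Delta\|\le C(s\log p/n)^{1/2}\|\epsilon\| .$$
This proves the bound on $\|\Delta\|$.

It also gives $\|\hat\epsilon\|\ge3\|\epsilon\|/4$, so $|X_j^{\mathrm T}X\Delta|\ge\lambda\|\epsilon\|/4$ for $j\in\tilde S$. By item 2, every $T\subset\tilde S$ with $|T|\le cn/\log p$ satisfies
$$|T|\lambda^2\|\epsilon\|^2/16\le4n_1\|X\Delta\|^2,$$
and hence $|T|\le Cs$. Because $s=o(n/\log p)$, it follows that $|\tilde S|\le Cs$. By Condition 3, this is less than $\eta k$ for large $n$, so $\tilde\beta$ is not replaced by zero. ∎

## References

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* **90**, 2567–2602.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98**, 791–806.

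Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109**, 1054–1070.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* **27**, 727–750.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Harris, L. and Breheny, P. (2025). A new perspective on high dimensional confidence intervals. arXiv:2508.03504.

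Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**, 1476–1526.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* **4**, 369–405.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* **70**, 461–493.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Liu, H., Xu, X. and Li, J. J. (2020). A bootstrap lasso + partial ridge method to construct confidence intervals for parameters in high-dimensional sparse linear models. *Statist. Sinica* **30**, 1333–1355. arXiv:1706.02150.

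Liu, H. and Yu, B. (2013). Asymptotic properties of Lasso+mLS and Lasso+Ridge in sparse high-dimensional linear regression. *Electron. J. Stat.* **7**, 3124–3169.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* **41**, 2852–2876.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* **83**, 1134–1143.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* **56**, 549–567.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241–2259.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7**, 1456–1490.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**, 1166–1202.

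Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Stat. Soc. B* **45**, 133–150.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* **76**, 217–242.
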